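# OPTIMAL APPROXIMATION RATES FOR CAUCHY ACTIVATIONS WITH FIXED AND FITTED POLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of Cauchy product features can approximate a holomorphic function and its derivatives with one coefficient vector. We determine the optimal exponential rate of this approximation in every dimension $d$. Let the target be bounded and holomorphic on a product neighborhood of a real box, and let $L$ be the product of the coordinatewise conformal moduli. The worst-case error of the best $N$-feature approximant is

$$\exp\big(-(1+o(1))(\kappa_d\,d!\,L\,N)^{1/d}\big),\qquad \kappa_d=\min\{2^{d-1},\,d+1\}.$$

Every smaller exponent is attained for all derivatives at once, with poles separated from the box and coefficients bounded in $\ell^1$. The lower bound allows arbitrary poles and coefficients. If the poles are fixed in advance, the optimal rate has $1$ in place of $\kappa_d$ and equals the Kolmogorov width rate. For $d\ge2$, fitted poles therefore outperform every fixed linear trial space of the same size. Relative to the bound proved for Cauchy Feature Collocation, the asymptotic feature count falls by a factor greater than 16 in two dimensions and greater than 192 in three.

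## 1 INTRODUCTION

A Cauchy approximant is specified by its poles and its output coefficients. Cauchy Feature Collocation (CFC; Anonymous, n.d.) fixes the poles and solves for the coefficients, whereas Cauchy networks train both (Li et al., 2025; Zhang et al., 2026). Comparing these designs requires knowing the best accuracy that each can reach with $N$ features.

The main theorem of the CFC paper, its Theorem 4.1, applies the tensor trapezoidal rule to Cauchy's integral. Consider a box of half-widths $r_j$ and a target holomorphic near the concentric closed polydisc of radii $R_j$. With $m_j$ poles on a circle of radius $\rho_j$ in each coordinate, that theorem bounds the error in each derivative of a fixed finite jet by

$$C_\alpha\sum_{j=1}^d\big[(s_j/\rho_j)^{m_j}+(\rho_j/R_j)^{m_j}\big],\qquad r_j<s_j<\rho_j<R_j. \tag{1}$$

We replace (1) by matching upper and lower bounds on the exponent, and we replace the polydisc by a general product neighborhood. For fixed poles, Cauchy features reach the known width exponent. Our main result concerns poles chosen for the target. This freedom divides the required number of features by exactly

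$$\kappa_d=\min\{2^{d-1},d+1\}=1,\ 2,\ 4,\ 5,\ 6,\ \dots\qquad(d=1,2,3,4,5,\dots).$$

Each feature has $d+1$ complex parameters, and for $d\ge3$ the saving equals this count. For $d=1,2$, the rank of a Hankel matrix imposes a stricter limit.

The upper bound comes from a cubature rule for Cauchy's integral with nodes in small clusters. A coarse trapezoidal rule keeps the coefficients bounded, and a fixed-point argument adjusts all clusters together. The lower bounds convert a Cauchy approximant into a finite sum of point evaluations and exhibit targets that no such sum can match.

## 2 RELATED WORK

**Cauchy and analytic activations.** Li et al. (2025) and Zhang et al. (2026) study networks with trainable Cauchy units. Wang (2026) proves approximation results for constrained holomorphic Cauchy networks through polynomial approximation. Li, Mao & Xu (2026) obtain sharp Sobolev rates for linearized networks with analytic activations. We take the shared-coefficient formulation and the trapezoidal first step from the CFC paper. We know of no earlier determination of the exponent for fitted product features in $d\ge2$.

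**Widths and rational approximation.** The strongest benchmark for fixed trial spaces is the Kolmogorov width. Its exponent is classical in one variable (Widom, 1972; Fisher & Micchelli, 1980). In several variables it is due to Zakharyuta and to Nivoche (2004); Bandtlow & Nivoche (2019) give another proof and the history, including the earlier product case. The width exponent below is thus known. We also use the interpolation series of Walsh (1969) and the fact that the Faber transform preserves rational functions (Ellacott, 1983). The lower bounds adapt Hankel and catalecticant rank arguments (Adamjan et al., 1971; Iarrobino & Kanev, 1999) and the algebraic method of Vitushkin and Warren (1968).

**Moments and sums of powers.** Matching polynomial moments with few nodes is the dual form of Waring's problem for polynomials. Blekherman & Teitler (2015) bound the maximum rank by twice the generic rank. De Paris (2015) finds the leading term $m^2/4$ for ternary forms of degree $m$, which corresponds to $\kappa_2=2$. Our argument needs nodes that depend continuously on the moments near zero, so we prove the required statement in that form. Its ingredients are results on Gorenstein ideals (Buchsbaum & Eisenbud, 1977; Herzog, 1978; Davis et al., 1985) and the stationarity lemma of Taveira Blomenhofer & Casarotti (2023), which extends arguments of Ådlandsvik and Nenashev. The term *null rule* is from Lyness (1965).

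## 3 CAUCHY CUBATURE WITH CLUSTERED POLES

**Targets and geometry.** Let $M=\prod_{j=1}^dM_j$ be a product of nondegenerate compact real intervals. Let $\Omega_j\supset M_j$ be the interior of an analytic Jordan curve, and put $\Omega=\prod_j\Omega_j$. The ring $\Omega_j\setminus M_j$ is conformally equivalent to an annulus $\{1<|u|<e^{L_j}\}$. Set

$$L=L_1\cdots L_d,\qquad \mathcal F=\{f\text{ holomorphic on }\Omega:\ \|f\|_\Omega\le1\},$$

where $\|\cdot\|_X$ is the supremum norm on $X$. Discs and Bernstein ellipses are admissible. In particular, every function analytic near $M$ is a multiple of a member of some such class.

**Features and derivatives.** For $\xi\in\prod_j(\mathbb C\setminus M_j)$, write

$$\phi_\xi(x)=\prod_{j=1}^d(\xi_j-x_j)^{-1},\qquad D^\alpha\phi_\xi(x)=\alpha!\prod_{j=1}^d(\xi_j-x_j)^{-\alpha_j-1}.$$

Let $\Sigma_N$ be the set of complex linear combinations of at most $N$ features. An $N$-node cubature rule for Cauchy's integral produces an element of $\Sigma_N$.

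**The rule inside a cluster.** Let $\Pi_m^d$ be the polynomials of total degree at most $m$ on $\mathbb C^d$, and let $\mu_d(m)=\binom{m+d}{d}$ be its dimension. Given a finite-dimensional space $V$ of polynomials, call a list of weights $\lambda_i\in\mathbb C\setminus\{0\}$ and nodes $z_i\in\mathbb C^d$ a *regular null rule* for $V$ if:

- **(N1)** $\sum_i\lambda_ip(z_i)=0$ for every $p\in V$;
- **(N2)** the only $p\in V$ with $p(z_i)=0$ and $\nabla p(z_i)=0$ for all $i$ is $p=0$.

Nodes may repeat. Denote the least size of such a rule for $\Pi^d_m$ by $\nu_d(m)$. Perturbing a regular null rule realizes any small moment vector. A cluster with movable nodes therefore needs only $\nu_d(m)$ nodes to match $\mu_d(m)$ moments.

## 4 OPTIMAL APPROXIMATION WITH SHARED COEFFICIENTS

We state the approximation theorem, its converse, and the auxiliary node count. Appendix A contains the proofs.

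**One approximant for all derivatives.**

**Theorem 4.1** (Shared-coefficient approximation at the optimal rate). *For every $\varepsilon\in(0,1)$ there are $C,\delta>0$, depending only on $M,\Omega,\varepsilon$, with the following property. For every $N\ge1$ and $f\in\mathcal F$ there are poles $\xi_1,\dots,\xi_N\in\Omega$ and coefficients $\gamma_1,\dots,\gamma_N\in\mathbb C$ with*

$$\operatorname{dist}(\xi_{k,j},M_j)\ge\delta,\qquad\sum_{k=1}^N|\gamma_k|\le C,$$

*such that, for every $\alpha\in\mathbb N_0^d$,*

$$\Big\|D^\alpha f-\sum_{k=1}^N\gamma_kD^\alpha\phi_{\xi_k}\Big\|_M\le C\,\alpha!\,\delta^{-|\alpha|}\exp\big(-(1-\varepsilon)(\kappa\,d!\,L\,N)^{1/d}\big). \tag{2}$$

*This holds in each of two regimes:*

*(i) $\kappa=1$, with poles independent of $f$ and coefficients linear in $f$;*

*(ii) $\kappa=\kappa_d=\min\{2^{d-1},d+1\}$, with poles depending on $f$.*

The pole motion in (ii) is small. In the construction, every pole lies within $O(N^{-1-1/d})$ of a point that is independent of $f$. If $f$ is real on $M$, the real part of the approximant also satisfies (2).

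**Sharpness.** Define the best worst-case error and the Kolmogorov width by

$$E_N=\sup_{f\in\mathcal F}\ \inf_{g\in\Sigma_N}\|f-g\|_M,\qquad W_N=\inf_{\substack{X\subset C(M)\\ \dim X\le N}}\ \sup_{f\in\mathcal F}\ \inf_{g\in X}\|f-g\|_M .$$

In $E_N$ the coefficients are unrestricted, and the poles may approach each other or the box.

**Theorem 4.2** (Exact exponents). *For every $d\ge1$,*

$$\lim_{N\to\infty}\frac{\log(1/E_N)}{N^{1/d}}=(\kappa_d\,d!\,L)^{1/d},\qquad \lim_{N\to\infty}\frac{\log(1/W_N)}{N^{1/d}}=(d!\,L)^{1/d}. \tag{3}$$

The second limit is the known width formula. We include it because it shows that regime (i) is optimal. Neither exponent in Theorem 4.1 can be increased, even for $\alpha=0$ alone.

**Nodes per cluster.** Regime (ii) uses the following algebraic tool.

**Proposition 4.3** (Node count for null rules). *For every $d\ge1$,*

$$\limsup_{m\to\infty}\ \nu_d(m)/\mu_d(m)\le1/\kappa_d .$$

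## 5 COMPARISON OF FEATURE COUNTS

Take the polydisc setting of (1), where $N=\prod_jm_j$. The larger of $s_j/\rho_j$ and $\rho_j/R_j$ exceeds $(r_j/R_j)^{1/2}$. Since a minimum is at most a geometric mean, the sum in (1) is at least

$$\exp\big(-\tfrac12(L_0N)^{1/d}\big),\qquad L_0=\prod_j\log(R_j/r_j),$$

for every choice of radii and node counts. The disc of radius $R_j$ contains the Bernstein ellipse with semi-major axis $R_j$. Monotonicity of the modulus gives

$$L_j\ge\operatorname{arccosh}(R_j/r_j)>\log(R_j/r_j).$$

As the tolerance tends to zero, Theorem 4.1 therefore reduces the feature count required by (1) by the factor $2^d\,d!\,\kappa\,L/L_0$.

| $d$ | $\kappa_d$ | Fixed poles | Fitted poles |
|---|---|---|---|
| 1 | 1 | 2 | 2 |
| 2 | 2 | 8 | 16 |
| 3 | 4 | 48 | 192 |
| 4 | 5 | 384 | 1920 |

Table 1: **Asymptotic reduction in feature count relative to the bound (1).** The last two columns omit the further factor $L/L_0>1$.

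The omitted factor is large when singularities are close to the box. At the ratio $R_j/r_j=1.03$ used for the CFC reference functions, it exceeds 8 per coordinate.

## 6 DISCUSSION AND CONCLUSION

Fixed Cauchy dictionaries can match the exponent of the best linear trial spaces. Fitting the poles gains the further factor $\kappa_d$ in feature count and no more. Bounded coefficients, separated poles, and shared derivative coefficients cost an arbitrarily small part of the exponent.

These are asymptotic worst-case statements. The constants are not explicit, and individual targets may converge faster. As in the CFC theorem, the approximant is built from complex contour values, so recovery from real observations is a separate problem. The lower bound counts complex features. A real-part model with $N$ pole vectors lies in $\Sigma_{2N}$, and we do not determine its optimal constant for real targets.

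## REFERENCES

V. M. Adamjan, D. Z. Arov, and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik*, 15:31–73, 1971.

Anonymous. Cauchy activations for direct solution of linear PDEs. Manuscript under review, n.d.

O. F. Bandtlow and S. Nivoche. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. arXiv:1906.00918, 2019.

G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 362:1021–1031, 2015.

D. A. Buchsbaum and D. Eisenbud. Algebra structures for finite free resolutions, and some structure theorems for ideals of codimension 3. *Amer. J. Math.*, 99:447–485, 1977.

E. D. Davis, A. V. Geramita, and F. Orecchia. Gorenstein algebras and the Cayley–Bacharach theorem. *Proc. Amer. Math. Soc.*, 93:593–597, 1985.

A. De Paris. The asymptotic leading term for maximum rank of ternary forms of a given degree. arXiv:1510.08048, 2015.

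S. W. Ellacott. On the Faber transform and efficient numerical rational approximation. *SIAM J. Numer. Anal.*, 20:989–1000, 1983.

S. D. Fisher and C. A. Micchelli. The n-width of sets of analytic functions. *Duke Math. J.*, 47:789–801, 1980.

J. Herzog. Ein Cohen-Macaulay-Kriterium mit Anwendungen auf den Konormalenmodul und den Differentialmodul. *Math. Z.*, 163:149–162, 1978.

A. Iarrobino and V. Kanev. *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

J. Li, T. Mao, and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

X. Li, Z. Xia, and H. Zhang. Cauchy activation function and XNet. *Neural Networks*, 188:107375, 2025.

J. N. Lyness. Symmetric integration rules for hypercubes III: Construction of integration rules using null rules. *Math. Comp.*, 19:625–637, 1965.

S. Nivoche. Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the ε-entropy. *Invent. Math.*, 158:413–450, 2004.

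A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 56:385–458, 2014.

J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, fifth edition, 1969.

K. Wang. Holomorphic Cauchy networks for efficient stationary tail computation in high-dimensional reflected Brownian motions. arXiv:2610.36558, 2026.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

H. Widom. Rational approximation and n-dimensional diameter. *J. Approx. Theory*, 5:343–361, 1972.

H.-K. Zhang, X. Li, S. Yang, and Z. J. Xia. CauchyNet: Compact and data-efficient learning using holomorphic activation functions. In *International Conference on Machine Learning*, 2026.

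## A PROOFS

### A.1 Proof of the node count for null rules

Let $\delta_z\in V^*$ be evaluation at $z$. Let $Y_z\subset V^*$ be the span of $\delta_z$ and the first partial derivatives at $z$. When all weights are nonzero, the derivative of the moment map

$$\Phi(\lambda,z)=\sum_i\lambda_i\delta_{z_i}\in V^*$$

has image $\sum_iY_{z_i}$. A regular null rule is therefore a zero of $\Phi$, with nonzero weights, at which $\Phi$ is a submersion. At such a point $\Phi$ has a local holomorphic right inverse.

The next lemma is a form of the stationarity lemma of Taveira Blomenhofer & Casarotti (2023). We recall their argument. "Generic" means in a nonempty Zariski open set.

**Lemma A.1.** *Let a connected complex algebraic group $G$ act linearly, algebraically and irreducibly on a space $X$ of dimension $n$. Let $Y\subset X$ be a subspace of dimension $t>0$, and put $q=\lfloor n/t\rfloor+t$. Then $g_1Y+\dots+g_qY=X$ for generic $(g_1,\dots,g_q)\in G^q$.*

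*Proof.* For generic tuples put $S_i=g_1Y+\dots+g_iY$ and $a_i=\dim(Y\cap S_i)$. Then $0=a_0\le a_1\le\dots\le t$, and $\dim S_{i+1}=\dim S_i+t-a_i$.

Suppose $0<a_i=a_{i+1}$. Comparing dimensions gives

$$Y\cap S_i=Y\cap S_{i+1}=Y\cap(g_2Y+\dots+g_{i+1}Y).$$

After $i$ repetitions, the tuple $(g_1,\dots,g_i)$ has been replaced by an independent one. Hence one fixed vector $v\ne0$ lies in $S_i$ for generic tuples. By translation, the same holds for each vector $gv$. Finitely many of these span $X$, so $S_i=X$ generically.

Let $i_0$ be the first index with $a_{i_0}>0$. Then $i_0t=\dim S_{i_0}\le n$. From $i_0$ on, $a_i$ increases strictly until $S_i=X$. Since $a_i\le t$, this takes at most $t$ steps. □

*Proof of Proposition 4.3.* A regular null rule for $\Pi^d_{m+1}$ is also one for $\Pi^d_m$. For $d=2,3$ it therefore suffices to treat $m=2k-3$ with $k\ge2$.

**One variable.** Take the $(m+2)$th roots of unity with weights $\lambda_i=z_i$. Both conditions are immediate, so $\nu_1(m)\le m+2$.

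**Two variables.** Take the $k^2$ points $(x,y)$ with $x^k=y^k=1$, with weights $xy$. The rule annihilates $x^ay^b$ unless $a\equiv b\equiv-1\pmod k$. This proves (N1). Every $p\in\Pi^2_m$ can be written as

$$p=p_0+(x^k-1)p_1+(y^k-1)p_2,$$

where each $p_i$ has degree less than $k$ in each variable. Vanishing values on the grid force $p_0=0$. Vanishing gradients then force $p_1=p_2=0$. Thus $\nu_2(m)\le k^2\sim\mu_2(m)/2$.

**Three variables.** Let $S=\mathbb C[x_0,\dots,x_3]$. Let $I$ be generated by the submaximal Pfaffians of a generic skew-symmetric matrix of linear forms of size $2k+1$. These generators have degree $k$. In the space of skew-symmetric matrices, the submaximal Pfaffians define a generically reduced scheme of codimension three. By Bertini's theorem, $I$ defines a reduced finite set $Z\subset\mathbb P^3$. Choose an affine chart containing $Z$. We use three published results.

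1. A height-three ideal generated by the submaximal Pfaffians of an odd skew-symmetric matrix is Gorenstein, and it is resolved by the Pfaffian complex (Buchsbaum & Eisenbud, 1977). Here that complex is
$$0\to S(-2k-1)\to S(-k-1)^{2k+1}\to S(-k)^{2k+1}\to S.$$
2. Suppose a reduced finite set is arithmetically Gorenstein, with Hilbert series $h(t)/(1-t)$ and $\deg h=s$. Then a form of degree $s-1$ vanishing at all but one of its points vanishes at all of them (Davis et al., 1985).
3. For a Gorenstein ideal $I$ of height three in a regular local ring, $I/I^2$ is a maximal Cohen–Macaulay module over the quotient ring (Herzog, 1978). We apply this at the homogeneous maximal ideal of $S$.

By the first result, $I$ is the ideal of $Z$. Moreover $h$ is symmetric of degree $2k-2$, with coefficients $\binom{i+2}{2}$ for $i<k$. Hence

$$|Z|=\binom{k+2}{3}+\binom{k+1}{3}\sim\frac{\mu_3(m)}4 .$$

By the second result, each point of $Z$ occurs in some linear relation among the evaluations on $\Pi_m^3$. A generic combination of these relations has no zero weight, which gives (N1).

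By the third result and the sequence $0\to I/I^2\to S/I^2\to S/I\to0$, the ring $S/I^2$ has positive depth. Thus $I^2$ is saturated, and it contains every form that vanishes to second order on $Z$. Since $I^2$ has no nonzero form of degree below $2k$, (N2) follows.

**Four or more variables.** Fix $m$ and a regular null rule with nodes $z_i$ for $\Pi_m^{d-1}$. Write $\nu=\nu_{d-1}(m)$ for its size and $\mu=\mu_{d-1}(m)$. We prove

$$\limsup_{n\to\infty}\frac{\nu_d(n)}{\mu_d(n)}\le\frac d{d+1}\cdot\frac\nu\mu. \tag{4}$$

Since $\kappa_{d-1}=d$ for $d\ge4$, letting $m\to\infty$ then completes the induction.

The groups below act on polynomials through homogenization. If $g$ sends $z$ to a finite point $gz$, then $g\delta_z$ is a nonzero multiple of $\delta_{gz}$, and $gY_z=Y_{gz}$. The multiplier is holomorphic in $z$.

*Step 1: a product space.* Use coordinates $(x,y)\in\mathbb C\times\mathbb C^{d-1}$, and let $V=\Pi_n^1\otimes\Pi_m^{d-1}$ with $n>m$. The nodes $(0,z_i)$, with their given weights, satisfy (N1) for $V$. Put $H=\operatorname{span}\{\delta_{z_i}\}\subset(\Pi_m^{d-1})^*$. By (N2),

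$$Y:=\sum_iY_{(0,z_i)}=\big(\delta_0\otimes(\Pi_m^{d-1})^*\big)\oplus\big(\delta_0'\otimes H\big).$$

Again by (N2), $(\Pi_m^{d-1})^*$ is spanned by $H$ and its images under the transposes of the $d-1$ partial derivatives. Hence $\dim H\ge\mu/d$, and

$$\mu(d+1)/d\le\dim Y\le2\mu .$$

The group $GL_2\times GL_d$ acts irreducibly on $V^*$. By Lemma A.1, $\frac d{d+1}n+O(1)$ generic translates of $Y$ span $V^*$. The corresponding translates of the rule have finite nodes and satisfy (N1). Their union is a regular null rule for $V$ of size

$$\nu'\le\nu\Big(\frac d{d+1}\,n+O(1)\Big).$$

*Step 2: total degree.* Let $v\mapsto(\lambda_i(v),x_i(v),y_i(v))_{i\le\nu'}$ be a holomorphic right inverse of the moment map near $0\in V^*$, passing through the rule of Step 1. Let $X=(\Pi_n^d)^*$. Let $W\subset X$ consist of the functionals that vanish on all monomials $x^ay^\beta$ with $|\beta|>m$. Then $\dim W=n\mu+O(1)$.

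For $u\in W$ and $t>0$, define $u^t\in V^*$ by

$$u^t(x^ay^\beta)=t^{2m+1-2|\beta|}\,u(x^ay^\beta)\quad\text{if }a+|\beta|\le n,$$

and by zero on the other monomials of $V$. Then $u^t\to0$ as $t\to0$. Set

$$\Psi_t(u)=t^{-2m-1}\sum_{i\le\nu'}\lambda_i(u^t)\,\delta_{(x_i(u^t),\,t^2y_i(u^t))}\in X .$$

On monomials with $|\beta|\le m$ this functional equals $u$. On the remaining monomials it is $O(t)$. Hence $\Psi_t(u)\to u$ uniformly on bounded subsets of $W$.

Apply Lemma A.1 to $GL_{d+1}$ acting on $X$. We obtain $g_1,\dots,g_q$ with $\sum_lg_lW=X$, each sending all the points $(x_i(0),0)$ to finite points, where

$$q\le\frac{\mu_d(n)}{\dim W}+\dim W=(1+o(1))\frac{\mu_d(n)}{n\mu}.$$

The last equality uses $d>2$. Choose linear maps $R_l:X\to W$ with $\sum_lg_lR_l=\mathrm{id}$.

For fixed $n$, the holomorphic maps $v\mapsto\sum_lg_l\Psi_t(R_lv)$ converge to the identity on bounded sets as $t\to0$, and their derivatives converge too. For small $t$, such a map has a zero at which its derivative is invertible. The map factors holomorphically through the moment map of $\Pi_n^d$, with $q\nu'$ finite nodes and nonzero weights. That moment map therefore has a zero at which it is a submersion. So $\nu_d(n)\le q\nu'$, which proves (4). □

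### A.2 Conformal coordinates and rational spaces

Affine changes of the coordinates reduce everything to $M=[-1,1]^d$. The map $J(w)=(w+w^{-1})/2$ takes the unit disc $\mathbb D$ conformally onto $\widehat{\mathbb C}\setminus[-1,1]$. We apply it coordinatewise to vectors. The preimage $A_j\subset\mathbb D$ of $\widehat{\mathbb C}\setminus\Omega_j$ is a closed Jordan region with analytic boundary, and $0$ is an interior point.

Let $\psi_j$ map $\{e^{-L_j}<|u|<1\}$ conformally onto $\mathbb D\setminus A_j$, with the unit circles corresponding. By reflection, it extends conformally to a neighborhood of $\{e^{-s_*L_j}\le|u|\le1\}$ for some $s_*>1$. For $0\le s\le s_*$, put

$$\Gamma_j(s)=\psi_j\big(\{|u|=e^{-sL_j}\}\big),$$

and let $A_j(s)$ be the closed region bounded by this curve. These regions shrink as $s$ grows, and $A_j(1)=A_j$. Write $\Gamma(s)$ and $A(s)$ for the products over $j$.

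Let $T$ be a large parameter, and put

$$k_j=\lceil T/L_j\rceil,\qquad K=k_1\cdots k_d,\qquad\text{so that}\quad T^d/L\le K=(1+o(1))\,T^d/L .$$

Let $B_j(w)=\prod_z(w-z)/(1-\bar zw)$ be the Blaschke product of degree $k_j$ whose zeros $z$ are $0$ and the $\psi_j$-images of $k_j-1$ equispaced points on $|u|=e^{-s_*L_j}$. From now on, the constants $c,C$ and the terms $O(\cdot)$, $o(\cdot)$ are uniform in the target, and $c,C$ do not depend on $T$.

**Lemma A.2.** *Uniformly for $0\le s\le1$ and $w\in\Gamma_j(s)$,*

$$|B_j(w)|=e^{-sT+o(T)}. \tag{5}$$

*For each $s\in(0,1)$, we have $cT\le|B_j'/B_j|\le CT$ on a fixed neighborhood of $\Gamma_j(s)$ when $T$ is large.*

*Proof.* Let $U=-\log|\psi_j^{-1}|$ on $\overline{\mathbb D}\setminus A_j(s_*)$ and $U=s_*L_j$ on $A_j(s_*)$. This function is continuous and superharmonic, and it vanishes on the unit circle. By conformal invariance, its Riesz measure $\omega$ is the $\psi_j$-image of the uniform probability measure on $|u|=e^{-s_*L_j}$. Therefore

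$$U(w)=\int\log\Big|\frac{1-\bar zw}{w-z}\Big|\,d\omega(z).$$

The function $-(k_j-1)^{-1}\log|B_j(w)/w|$ is a Riemann sum for this integral. It converges uniformly on the closure of $\mathbb D\setminus A_j$, which gives (5). Gradients of these harmonic functions converge locally uniformly in $\mathbb D\setminus A_j$. The second claim follows because $|B_j'/B_j|=|\nabla\log|B_j||$ and $\nabla U\ne0$ there. □

Let $q_j(w)=\prod_z(1-\bar zw)$ be the denominator of $B_j$. We use the standard model spaces

$$\mathcal K_j=\{p/q_j:\ \deg p<k_j\}=H^2\ominus B_jH^2 .$$

Each contains the constants, because $B_j(0)=0$. With $B^\beta(w)=\prod_jB_j(w_j)^{\beta_j}$, put

$$\mathcal K=\mathcal K_1\otimes\dots\otimes\mathcal K_d,\qquad\mathcal E_m=\sum_{\beta\in\mathbb N_0^d,\ |\beta|\le m}B^\beta\mathcal K .$$

Let $\sigma$ be normalized Haar measure on the torus $\mathbb T^d$, and let $e_1,\dots,e_K$ be an orthonormal basis of $\mathcal K$ in $L^2(\sigma)$. Since $|B_j|=1$ on the circle and $\mathcal K_j\perp B_jH^2$,

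$$\int e_i\,\overline{e_{i'}}\,B^\beta\,d\sigma=\delta_{ii'}\delta_{\beta0}\qquad(\beta\in\mathbb Z^d). \tag{6}$$

In particular, the functions $e_iB^\beta$ with $\beta\in\mathbb N_0^d$ and $|\beta|\le m$ form an orthonormal basis of $\mathcal E_m$, and $\dim\mathcal E_m=K\mu_d(m)$.

### A.3 Proof of shared-coefficient approximation

*Proof of Theorem 4.1.* Put $\theta=\varepsilon/8$. Let $\nu=\mu_d(m)$ in regime (i) and $\nu=\nu_d(m)$ in regime (ii). Using Proposition 4.3 in the second case, fix $m$ so large that

$$(m+1)^d/\nu\ge(1-\theta)^d\,\kappa\,d!. \tag{7}$$

In both regimes there are continuous functions $\lambda_i(u),z_i(u)$, $i\le\nu$, on the closed unit polydisc of $\mathbb C^{\mu_d(m)}$ such that

$$\sum_{i\le\nu}\lambda_i(u)\,z_i(u)^\beta=u_\beta\qquad(|\beta|\le m). \tag{8}$$

In (i), take fixed nodes that are unisolvent for $\Pi_m^d$; the weights are then linear in $u$. In (ii), evaluate a local right inverse of the moment map at $tu$ for a small fixed $t>0$, and divide its weights by $t$. All these functions are bounded.

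**Step 1: Cauchy's integral.** Choose $\delta>0$ with $\operatorname{dist}(J(A_j(\theta)),[-1,1])\ge2\delta$ for all $j$. Let $M_\delta$ be the product of the closed complex $\delta$-neighborhoods of $[-1,1]$. For $x\in M_\delta$, the function

$$h_x(w)=\prod_j(J(w_j)-x_j)^{-1}$$

is holomorphic near $A(\theta)$ and bounded on it by $\delta^{-d}$. Cauchy's formula reads $f(x)=\mathcal I(h_x)$, where

$$\mathcal I(h)=\frac1{(2\pi\mathrm i)^d}\int_{\Gamma(1-\theta)}h(w)\,f(J(w))\prod_jJ'(w_j)\,dw_j$$

and the curves $J(\Gamma_j(1-\theta))$ are positively oriented. The measure defining $\mathcal I$ has total variation at most $C$.

**Step 2: a coarse rule.** Parameterize the contour by $w_j=\psi_j(e^{-(1-\theta)L_j+\mathrm it_j})$. Let $Q_0$ be the tensor trapezoidal rule for $\mathcal I$ with $\lceil\sqrt T\rceil$ nodes per coordinate. Its nodes are fixed. Its weights are linear in $f$ and have $\ell^1$ norm at most $C$.

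If $h$ is holomorphic near $A(1-2\theta)$, the periodic integrand extends to $|\operatorname{Im}t_j|\le\theta L_j/2$ with bound $C\|h\|_{A(1-2\theta)}$. Its Fourier coefficients thus decay geometrically, and the usual aliasing estimate (Trefethen & Weideman, 2014) gives

$$|\mathcal I(h)-Q_0(h)|\le Ce^{-c\sqrt T}\,\|h\|_{A(1-2\theta)}. \tag{9}$$

**Step 3: cluster centers.** Put $b_j=e^{(1-3\theta)T}B_j-1$. This function has $k_j$ zeros in $\mathbb D$. By (5) and the maximum principle, they approach $\Gamma_j(1-3\theta)$ uniformly as $T\to\infty$. At a zero $a$ we have $b_j'(a)=B_j'(a)/B_j(a)$. Lemma A.2, together with integration of $B_j'/B_j$ from $a$, gives

$$|b_j'(a)|\ge cT,\qquad |b_j(w)|\le C\ \text{ and }\ |b_j'(w)|\le CT\quad\text{for }|w-a|\le1/T. \tag{10}$$

In particular, the zeros are simple. The functions

$$\ell_{j,a}(w)=\frac{b_j(w)}{b_j'(a)(w-a)}$$

belong to $\mathcal K_j$ and satisfy $\ell_{j,a}(a')=\delta_{aa'}$ at the zeros $a'$. They therefore form a basis of $\mathcal K_j$.

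On every disc $|w-a'|\le1/T$ we have $|\ell_{j,a}(w)|\le C$. Indeed, if $|w-a|\ge1/T$ this follows from $|b_j(w)|\le C$, and otherwise it follows from $|b_j(w)|\le CT|w-a|$. Now let $z$ be bounded, let $\tau>0$ be small, and put $w=a'+\tau z/b_j'(a')$. Cauchy's estimates on these discs give

$$b_j(w)=\tau z+O(\tau^2),\qquad\ell_{j,a}(w)=\delta_{aa'}+O(\tau),$$

uniformly in $T,a,a'$. On $A_j(1-2\theta)$, which stays a fixed distance from the zeros, we have $|b_j|\le2$ and $|\ell_{j,a}|\le C$ for large $T$.

From now on, $a$ and $a'$ range over the $K$ points of the product of the $d$ zero sets. For $|\beta|\le m$, define

$$G_{a,\beta}(w)=\prod_j\ell_{j,a_j}(w_j)\Big(\frac{b_j(w_j)}\tau\Big)^{\beta_j},\qquad w_a(z)=\Big(a_j+\frac{\tau z_j}{b_j'(a_j)}\Big)_{j\le d}.$$

The functions $G_{a,\beta}$ span $\mathcal E_m$, because $b_j$ is a nonconstant affine function of $B_j$. For bounded $z$, the preceding estimates become

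$$G_{a,\beta}(w_{a'}(z))=\delta_{aa'}z^\beta+O(\tau),\qquad\|G_{a,\beta}\|_{A(1-2\theta)}\le C\tau^{-m}. \tag{11}$$

**Step 4: an exact correction.** For $\mathbf u=(u_a)_a$ in the closed unit polydisc of $\mathbb C^{K\mu_d(m)}$, set

$$Q_{\mathbf u}(h)=\sum_a\sum_{i\le\nu}\lambda_i(u_a)\,h\big(w_a(z_i(u_a))\big).$$

By (8) and (11),

$$Q_{\mathbf u}(G_{a,\beta})=u_{a,\beta}+R_{a,\beta}(\mathbf u),\qquad\|R(\mathbf u)\|_\infty\le C_1K\tau,$$

where $R$ is continuous and $C_1$ is independent of $T$ and of small $\tau$. Choose $\tau=1/(2C_1K)$, and put

$$y_{a,\beta}=K\,(\mathcal I-Q_0)(G_{a,\beta}).$$

By (9) and (11), $\|y\|_\infty\le CK^{m+1}e^{-c\sqrt T}\le\frac12$ for large $T$. The map $\mathbf u\mapsto y-R(\mathbf u)$ thus sends the closed unit polydisc into itself. By Brouwer's theorem it has a fixed point $\mathbf u$. For this choice, the rule

$$Q=Q_0+K^{-1}Q_{\mathbf u}$$

agrees with $\mathcal I$ on $\mathcal E_m$. Its weights have $\ell^1$ norm at most $C$, and it has at most $(1+o(1))\nu T^d/L$ nodes. The $j$th coordinate of every node lies in $A_j(1-4\theta)\setminus A_j(1)$.

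In regime (i), the nodes do not depend on $f$, and $R$ is linear of norm at most $\frac12$. Then $\mathbf u=(\mathrm{id}+R)^{-1}y$, so the weights are linear in $f$.

**Step 5: the error.** Let $t\in\Gamma_j(\theta)$ and $w\in A_j(1-4\theta)$. By (5) and the maximum principle, $|B_j(w)/B_j(t)|\le e^{-(1-5\theta)T+o(T)}$. Hence

$$\frac1{t-w}=\frac{1-B_j(w)/B_j(t)}{t-w}\ \sum_{n\ge0}\Big(\frac{B_j(w)}{B_j(t)}\Big)^n .$$

The first factor on the right is bounded by $C$, and as a function of $w$ it belongs to $\mathcal K_j$. Insert these expansions in Cauchy's formula for $h_x$ on $\Gamma(\theta)$, and keep the terms of total order at most $m$. This gives $p_x\in\mathcal E_m$ with

$$\|h_x-p_x\|_{A(1-4\theta)}\le e^{-(m+1)(1-5\theta)T+o(T)},$$

uniformly for $x\in M_\delta$.

Put $g(x)=Q(h_x)$. This is a Cauchy sum whose coefficients are the weights of $Q$. Its poles are the $J$-images of the nodes, so they lie in $\Omega$, with each coordinate at distance at least $2\delta$ from $[-1,1]$. Both $\mathcal I$ and $Q$ are supported in $A(1-4\theta)$ and have bounded variation. Therefore

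$$\|f-g\|_{M_\delta}=\sup_{x\in M_\delta}\big|(\mathcal I-Q)(h_x-p_x)\big|\le e^{-(m+1)(1-5\theta)T+o(T)}. \tag{12}$$

Given a large $N$, choose $T=(1-\theta)(LN/\nu)^{1/d}$. Then $g$ has at most $N$ terms, and we pad it with zero coefficients. By (7),

$$(m+1)(1-5\theta)T\ge(1-7\theta)(\kappa\,d!\,LN)^{1/d}.$$

Since $8\theta=\varepsilon$, the term $o(T)$ in (12) is absorbed. Cauchy's estimates on polydiscs of radius $\delta$ now give (2) for every $\alpha$. For the finitely many remaining $N$, take zero coefficients and enlarge $C$. □

The cluster nodes satisfy $|w_a(z)-a|\le C\tau/T=O(N^{-1-1/d})$, and the nodes of $Q_0$ are fixed. This proves the remark on pole motion after Theorem 4.1.

### A.4 Proof of the exact exponents

For $g\in C(M)$ and $p$ holomorphic near $\overline{\mathbb D}^d$, define the bilinear pairing

$$\langle g,p\rangle=\int_{\mathbb T^d}g(J(w))\,p(w)\,d\sigma(w).$$

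If $0<|a|<1$ and $|w|=1$, then

$$\frac1{J(a)-J(w)}=\frac{2a}{1-a^2}\sum_{n\in\mathbb Z}a^{|n|}w^n .$$

Consequently, for every $g\in\Sigma_N$ there are $\lambda_l\in\mathbb C$ and $a_l\in\mathbb D^d$ with

$$\langle g,p\rangle=\sum_{l=1}^N\lambda_l\,p(a_l)\qquad\text{for all such }p. \tag{13}$$

The next lemma supplies targets with a prescribed pairing.

**Lemma A.3.** *Fix $m$. For every $G\in\mathcal E_m$ there is a function $f_G$ holomorphic on $\Omega$ such that*

$$\langle f_G,p\rangle=\int p\,\overline G\,d\sigma\quad\text{for all such }p,\qquad\|f_G\|_\Omega\le e^{(m+d)T+o(T)}\|G\|_{L^2}.$$

*Proof.* Work first in coordinate $j$, and list the zeros of $B_j$ as $z_1,\dots,z_{k_j}$. The Takenaka–Malmquist functions

$$\varphi_l(w)=\frac{\sqrt{1-|z_l|^2}}{1-\bar z_lw}\prod_{i<l}\frac{w-z_i}{1-\bar z_iw}$$

form an orthonormal basis of $\mathcal K_j$. For $G=\varphi_lB_j^n$, put

$$F(w)=\overline{G(1/\bar w)}=\frac{w\sqrt{1-|z_l|^2}}{w-z_l}\,\prod_{i<l}\frac{1-\bar z_iw}{w-z_i}\ B_j(w)^{-n}.$$

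The zeros lie in a fixed compact subset of the interior of $A_j$. Hence $|F|\le C$ for $|w|\ge1$. On $\overline{\mathbb D}\setminus A_j$, (5) gives

$$|F|\le C|B_j|^{-n-1}\le e^{(n+1)T+o(T)}.$$

The rational function $F(w)+F(1/w)-F(\infty)$ is invariant under $w\mapsto1/w$. It therefore equals $f_G(J(w))$ for a rational function $f_G$, which is bounded by $e^{(n+1)T+o(T)}$ on $\Omega_j=J(\overline{\mathbb D}\setminus A_j)$. On the circle, $F=\overline G$, and $F(1/w)-F(\infty)$ has only positive frequencies. This gives the pairing identity.

Take tensor products and extend conjugate-linearly to $\mathcal E_m$. Summing over the orthonormal basis costs a factor at most $(\dim\mathcal E_m)^{1/2}=e^{o(T)}$. □

*Proof of Theorem 4.2.* Theorem 4.1 shows that the lower limits in (3) are at least the stated values. It remains to bound $W_N$ and $E_N$ from below. For every $g\in C(M)$,

$$\Big|\int p\,\overline G\,d\sigma-\langle g,p\rangle\Big|\le\|f_G-g\|_M\,\|p\|_{L^1}. \tag{14}$$

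In each argument below, $m\ge1$ is fixed while $N\to\infty$. The approximating sets are closed under scalar multiplication, so we may divide $f_G$ by its norm to obtain a member of $\mathcal F$.

**Fixed trial spaces.** Let $T=(d!LN)^{1/d}/m$. Then $\dim\mathcal E_m>N$. Given a space $X$ of dimension at most $N$, choose $G\in\mathcal E_m$ with $\|G\|_{L^2}=1$ and $\langle g,G\rangle=0$ for all $g\in X$. Taking $p=G$ in (14) gives $\|f_G-g\|_M\ge1$ on $X$. By Lemma A.3,

$$\log(1/W_N)\le(1+d/m+o(1))\,(d!LN)^{1/d}. \tag{15}$$

**The Hankel bound.** Put $h_\gamma=\int_{\mathbb R^d}y^\gamma e^{-|y|^2}dy$ if $|\gamma|=2m$, and $h_\gamma=0$ otherwise. Let

$$H=(h_{\alpha+\beta})_{|\alpha|,|\beta|\le2m}.$$

This symmetric matrix is block anti-diagonal, with blocks indexed by $|\alpha|=n$ and $|\beta|=2m-n$. For $n\le m$ the block has full row rank. Indeed, a nonzero form $P$ of degree $n$ pairs positively with the form $\overline P\,|y|^{2m-2n}$ of degree $2m-n$. By symmetry,

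$$\operatorname{rank}H=\mu_d(m)+\mu_d(m-1)>2m^d/d! .$$

Let $T=(d!LN/2)^{1/d}/m$, so that $K\operatorname{rank}H>N$. With $\mathbf 1=(1,\dots,1)$, define

$$G=B^{\mathbf 1}\sum_\gamma h_\gamma B^\gamma\in\mathcal E_{2m+d},\qquad p_{i,\alpha}=e_iB^\alpha,\qquad\tilde p_{i,\beta}=\overline{e_i}\,B^{\mathbf 1+\beta}\ \text{ on }\mathbb T^d .$$

By (6), $\|G\|_{L^2}$ is independent of $T$. Each $\tilde p_{i,\beta}$ extends holomorphically near $\overline{\mathbb D}^d$. To see this, note that on the circle $\overline{(p/q_j)}\,B_j=w^{k_j}\overline{p(w)}/q_j(w)$, and the numerator is a polynomial in $w$ when $\deg p<k_j$. Again by (6),

$$\int p_{i,\alpha}\,\tilde p_{i',\beta}\,\overline G\,d\sigma=\delta_{ii'}\,h_{\alpha+\beta}.$$

These numbers form the matrix $I_K\otimes H$. It has more than $N$ singular values that are at least $c_H$, the least positive singular value of $H$.

For $g\in\Sigma_N$, the matrix with entries $\langle g,p_{i,\alpha}\tilde p_{i',\beta}\rangle$ has rank at most $N$, by (13). The two matrices therefore differ by at least $c_H$ in operator norm. They have $K\mu_d(2m)$ rows and columns, and $\|p_{i,\alpha}\tilde p_{i',\beta}\|_{L^1}\le1$. Thus (14) gives

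$$\|f_G-g\|_M\ge\frac{c_H}{K\mu_d(2m)}=e^{-o(T)}.$$

Lemma A.3 gives $\|f_G\|_\Omega\le e^{(2m+2d)T+o(T)}$. Hence

$$\log(1/E_N)\le(1+d/m+o(1))\,(2^{d-1}d!LN)^{1/d}. \tag{16}$$

**The parameter bound.** Put $P=(d+1)N$, $T=(d!LP)^{1/d}/m$, and $S=\dim\mathcal E_m$. Since $\mu_d(m)\ge(m+1)^d/d!$, we have $S\ge(1+1/m)P$. List the orthonormal basis $e_iB^\beta$ of $\mathcal E_m$ as $p_1,\dots,p_S$.

By (13), for $g\in\Sigma_N$ the vector $v(g)=(\langle g,p_i\rangle)_{i\le S}$ is a value of one rational map of the $P$ variables $(\lambda_l,a_l)$. Its components have the common denominator $\prod_{l,j}q_j(a_{l,j})^{m+1}$, which does not vanish for $a_l\in\mathbb D^d$. The numerators and the denominator have degree at most some integer $\Delta_0=O(NT)$.

Let $\Delta=(S\Delta_0)^m+1$. We seek a nonzero polynomial $\Theta$ on $\mathbb C^S$, of degree less than $\Delta$ in each variable, that vanishes on the image of this map. It has $\Delta^S$ unknown coefficients. Substituting and clearing denominators gives a polynomial in $P$ variables of degree less than $S\Delta\Delta_0$. Its vanishing imposes at most $(S\Delta\Delta_0)^P$ homogeneous linear conditions. Since

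$$\Delta^{S-P}\ge\Delta^{P/m}>(S\Delta_0)^P,$$

a nonzero solution exists. Its total degree is at most $n=S\Delta$, which is bounded by a polynomial in $T$.

Let $v^*$ maximize $|\Theta|$ on the closed unit polydisc. The maximum principle, applied on complex lines through the origin, gives

$$|\Theta(v)|\le\max\{1,\|v\|_\infty\}^n\,|\Theta(v^*)| .$$

For $\|u\|_\infty=1$, the function $t\mapsto\Theta(v^*+tu)$ is therefore bounded by $e\,|\Theta(v^*)|$ on $|t|\le1/n$. On this disc, Schwarz's lemma gives

$$|\Theta(v^*+tu)-\Theta(v^*)|\le(e+1)\,n\,|t|\,|\Theta(v^*)| .$$

So $\Theta$ has no zero within distance $1/(4n)$ of $v^*$ in the maximum norm.

Take $G=\sum_i\overline{v_i^*}\,p_i$. Then $\|G\|_{L^2}\le\sqrt S$ and $\int p_i\overline G\,d\sigma=v_i^*$. For every $g\in\Sigma_N$, (14) gives

$$\|f_G-g\|_M\ge\|v^*-v(g)\|_\infty\ge\frac1{4n}=e^{-o(T)}.$$

By Lemma A.3,

$$\log(1/E_N)\le(1+d/m+o(1))\,\big((d+1)\,d!LN\big)^{1/d}. \tag{17}$$

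Divide (15), (16) and (17) by $N^{1/d}$. Letting $N\to\infty$ and then $m\to\infty$ proves (3). □
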